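# Choice programs over bags: what does choosing cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constructive stable semantics for choice programs can be defined over any complete lattice. We study it over bags, where a rule makes one choice for each time its body holds and conjunction is bag intersection. For every fixed finite collection of head and body constructs, we classify the existence problem for finite two-valued stable models. It is NP-complete, $\Sigma_2^P$-complete, Ackermann-complete or undecidable, and two simple conditions on the constructs determine which. In the last two cases, programs define exactly the sets generated by Petri nets and exactly the recursively enumerable sets, respectively. The minimality-based semantics defines only semilinear sets. In bag programs, choice can therefore be replaced neither by negation nor by minimization.

## 1 Introduction

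Logic programming offers two kinds of non-deterministic rule heads. A disjunction is interpreted by minimization, whereas a choice construct such as $1\{p,q\}$ permits any of its satisfiers. Heyninck (2024) showed that one non-deterministic operator describes both, and that the difference lies in the fixpoint construction. Disjunction uses minimal fixpoints. Choice uses the fixpoints that can be built up from the least element. This *constructive stable semantics* was defined for arbitrary complete lattices, and its complexity was left open.

On finite sets of atoms, the construction looks harmless. Stable model existence is NP-complete for cardinality constraints (Simons et al. 2002), against $\Sigma_2^P$-complete for disjunction (Eiter and Gottlob 1995). Moreover, choice heads can be compiled into negation using auxiliary atoms. One may therefore ask whether the construction has any power of its own.

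We show that it does once atoms have multiplicities. We keep the syntax and the fixpoint construction, and replace sets by bags. Several rules for an atom add up, conjunction takes the minimum, and negation subtracts. The rule $\{p,q\}=1\leftarrow c$ then distributes the copies of $c$ between $p$ and $q$. All results concern finite two-valued models of programs in which every body contains a positive atom.

The contributions are the following: (1) we show that these models count the ordinary stable models of an infinite choice program; (2) we classify their existence for all finite collections of head and body constructs, under a class of operators that includes those of Gelfond and Zhang (2014), Liu et al. (2010) and Marek and Remmel (2004); (3) we show that normal choice programs have exactly the expressive power of Petri nets; and (4) we show that negation, free choice and minimization all fall short of this power.

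**Outline of the Paper**: Section 2 gives the background. Section 3 introduces the operator over bags, and Section 4 states the classification. Sections 5 and 6 give the upper and lower bounds. Section 7 compares choice with minimization. Sections 8 and 9 contain related work and the conclusion. All proofs are in the appendix.

**Relation with Previous Work**: The constructive stable semantics and the operators on sets are due to Heyninck (2024), and the minimality-based semantics to Heyninck et al. (2024). The complexity of Petri net reachability is used as a known result.

## 2 Background and Preliminaries

### 2.1 Choice Rules and Programs

A *choice atom* $C$ consists of a finite set $\mathsf{dom}(C)$ of atoms and a set $\mathsf{sat}(C)\subseteq\wp(\mathsf{dom}(C))$ of *satisfiers*. A set $v$ satisfies $C$ if $v\cap\mathsf{dom}(C)\in\mathsf{sat}(C)$. The literals $a$ and $\neg a$ are choice atoms with domain $\{a\}$. We write $1\{p,q\}$ for "at least one" and $\{p,q\}=1$ for "exactly one". In the *free choice* $\{p,q\}$, every subset is a satisfier.

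A *rule* $r$ has the form $C\leftarrow C_1,\dots,C_n$, with head $\mathsf{hd}(r)=C$. It is *normal* if its body consists of literals. The known operators differ in what they accept as a justification of a body atom, so we make this a parameter.

**Definition 1.** A *reading* $J$ assigns to each choice atom $C$ and each $v\in\mathsf{sat}(C)$ a non-empty antichain $J(C,v)$ of subsets of $v$, called *justifications*. It commutes with renaming of atoms, and $J(a,\{a\})=\{\{a\}\}$. We write $(u,v)\Vdash C$ if $v$ satisfies $C$ and $u$ includes a member of $J(C,v\cap\mathsf{dom}(C))$. We write $(u,v)\Vdash r$ if this holds for every $C$ in the body of $r$.

The three standard readings are:

- $\mathsf{GZ}$ (Gelfond and Zhang 2014): the only justification is $v$.
- $\mathsf{LPST}$ (Liu et al. 2010): the justifications are the minimal $j\subseteq v$ such that all sets between $j$ and $v$ are satisfiers.
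- $\mathsf{MR}$ (Marek and Remmel 2004): the justifications are the minimal satisfiers included in $v$.

For $\mathsf{MR}$ we justify each body atom separately, as Marek and Remmel do, whereas Heyninck (2024) uses one witness for the whole body. An arbitrary reading is fixed from now on.

### 2.2 Approximation Fixpoint Theory

Two-valued stable models depend only on the lower bound $\mathcal O:\mathcal L^2\to\wp(\mathcal L)$ of an approximating operator on a complete lattice $\mathcal L$. A *well-founded sequence* for $\mathcal O(\cdot,y)$ starts at $\bot$, satisfies $x_i\le x_{i+1}\in\mathcal O(x_i,y)$, and takes least upper bounds at limit ordinals. An element $y$ is:

- *supported* if $y\in\mathcal O(y,y)$;
- *m-stable* if it is minimal among the $x$ with $x\in\mathcal O(x,y)$;
- *c-stable* if it is supported and some well-founded sequence for $\mathcal O(\cdot,y)$ ends in $y$.

For a choice program over sets, collect the heads of the rules $r$ with $(u,v)\Vdash r$. Then $\mathcal O(u,v)$ consists of the subsets of the union of their domains that satisfy all of them. We call the c-stable sets of this operator the *ordinary stable models*.

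### 2.3 Counter Machines

A *counter machine* has finitely many states, and counters ranging over $\mathbb N$. A transition moves between two states and may increment one counter, decrement one, or test one for zero. There is an initial state $q_0$, and a final state $q_f\ne q_0$ without outgoing transitions. With its first $m$ counters as outputs, the machine *generates*
$$\{u\in\mathbb N^m\mid (q_0,0)\to^*(q_f,(u,0,\dots,0))\}.$$
A machine without zero tests is a *vector addition system with states* (VASS), a model equivalent to Petri nets. We call the sets generated by VASS *Petri sets*. We use three known facts.

**(F1)** Non-emptiness of the set generated by a VASS, which is the reachability problem, is Ackermann-complete under primitive recursive reductions. In particular, it is decidable but not primitive recursive (Leroux and Schmitz 2019; Czerwiński and Orlikowski 2021; Leroux 2021).

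**(F2)** Counter machines generate exactly the recursively enumerable sets, and their non-emptiness problem is $\Sigma^0_1$-complete (Minsky 1967).

**(F3)** The sets definable in Presburger arithmetic are effectively the semilinear sets (Ginsburg and Spanier 1966). Some Petri sets are not semilinear (Hopcroft and Pansiot 1979), and equality of Petri sets is undecidable (Hack 1976).

## 3 An Operator for Choice Programs over Bags

**Definition 2.** A *bag program* $\mathcal P$ is a finite list of rules, possibly with repetitions, over a finite set $\mathcal A$ of atoms. Every head has a satisfier and every body contains a positive atom. A distinguished atom $\mathbf 1\in\mathcal A$ occurs in no head.

A *choice* is a pair $(r,s)$ with $r\in\mathcal P$ and $s\in\mathsf{sat}(\mathsf{hd}(r))$. A *bag* $x$ assigns to each choice the number $x(r,s)\in\mathbb N\cup\{\infty\}$ of times it is made. Bags form a complete lattice under the pointwise order. Put
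$$|x|_r=\sum_s x(r,s),\qquad x[\mathbf 1]=1,\qquad x[a]=\sum_{(r,s):\,a\in s}x(r,s)\quad(a\neq\mathbf 1).$$
We call $x[a]$ the *multiplicity* of $a$, and write $[x]$ for the vector of all multiplicities. The $k$-th *layer* of $x$ is the set $x^k=\{a\mid x[a]\ge k\}$. A rule makes one choice for every layer that justifies its body.

**Definition 3.** Let $b_r(x,y)=|\{k\ge1\mid (x^k,y^k)\Vdash r\}|$, and
$$\mathcal B_{\mathcal P}(x,y)=\{x'\mid |x'|_r=b_r(x,y)\text{ for all }r\in\mathcal P\}.$$
The *supported*, *m-stable* and *c-stable models* of $\mathcal P$ are the **finite** bags that are supported, m-stable and c-stable for $\mathcal B_{\mathcal P}$.

The function $b_r(\cdot,y)$ is monotone. Write $i\dot- j$ for $\max(0,i-j)$. For $x\le y$, a normal body $a_1,\dots,a_n,\neg c_1,\dots,\neg c_l$ gives
$$b_r(x,y)=\min_i x[a_i]\ \dot-\ \max_j y[c_j],$$
where the empty maximum is $0$. Normal rules thus use the usual sum, intersection and difference of bags.

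**Example 1.** One unit of money is available, and every invested unit returns two:
$$\begin{gathered}\mathit{money}\leftarrow\mathbf 1.\qquad \{\mathit{invest},\mathit{spend}\}=1\leftarrow\mathit{money}.\\ \mathit{money}\leftarrow\mathit{invest}.\qquad \mathit{money}\leftarrow\mathit{invest}.\end{gathered}$$
The supported models invest $n$ units and spend $n+1$, for $n\in\mathbb N$. All are c-stable, since one can invest first and spend later. Only $n=0$ is m-stable.

Well-founded sequences can be refined to make one choice at a time. We identify a word of choices with the bag that counts its letters.

**Definition 4.** A *partial run* for a supported model $y$ is a word of choices with bag at most $y$, such that $|p|_r<b_r(p,y)$ whenever a prefix $p$ is followed by a letter $(r,s)$. It is a *run* if its bag is $y$.

**Proposition 1.** *A supported model is c-stable iff it has a run.*

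The bag semantics can also be obtained from the semantics over sets. The *unfolding* $\mathcal P^\omega$ uses atoms $a^k$, meaning that there are at least $k$ copies of $a$, and atoms $a_{r,k}$, meaning that the $k$-th copy of $r$ chose $a$. Its rules, for all $k\ge1$, are:

- the fact $\mathbf 1^1\leftarrow$;
- for each $r\in\mathcal P$, the rule $r_k$ obtained by renaming every $a$ to $a_{r,k}$ in the head and to $a^k$ in the body;
- $a^k\leftarrow e_1,\dots,e_k$, for any $k$ distinct atoms $e_i$ of the form $a_{r,l}$.

For a finite ordinary stable model $M$ of $\mathcal P^\omega$, let $y_M(r,s)$ be the number of $k$ such that $M$ satisfies the body of $r_k$ and $\{a\mid a_{r,k}\in M\}=s$.

**Proposition 2.** *The c-stable models of $\mathcal P$ are exactly the bags $y_M$, where $M$ is a finite ordinary stable model of $\mathcal P^\omega$.*

The classification below is therefore also a result about ordinary choice programs with recursive counting.

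## 4 The Classification

**Definition 5.** A choice atom is *closed* if its satisfiers are closed under binary union and intersection. It is *conjunctive* if each of its satisfiers has exactly one justification.

Let $\Gamma$ and $\Delta$ be finite sets of choice atoms, with all members of $\Gamma$ satisfiable. In a *$(\Gamma,\Delta)$-program*, each head is an atom or a renamed copy of a member of $\Gamma$. Bodies consist of literals and renamed copies of members of $\Delta$.

**Theorem 1.** *For every fixed reading, $\Gamma$ and $\Delta$, the existence of a finite c-stable model of a given $(\Gamma,\Delta)$-program has the following complexity.*

| | all of $\Delta$ conjunctive | some member of $\Delta$ not conjunctive |
|---|---|---|
| **all of $\Gamma$ closed** | NP-complete | $\Sigma_2^P$-complete |
| **some member of $\Gamma$ not closed** | Ackermann-complete | $\Sigma_1^0$-complete (undecidable) |

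Given output atoms $o_1,\dots,o_m$, a program *defines* the set of vectors $(y[o_1],\dots,y[o_m])$, where $y$ ranges over its finite c-stable models.

**Theorem 2.** *If all of $\Gamma$ is closed, $(\Gamma,\Delta)$-programs define only semilinear sets. Otherwise, they define exactly the Petri sets if all of $\Delta$ is conjunctive, and exactly the recursively enumerable sets if not.*

**Example 2.** Free choices are closed, whereas $\{p,q\}=1$ and $1\{p,q\}$ are not. Hence normal programs with either of the latter heads are Ackermann-complete.

Under $\mathsf{GZ}$, every choice atom is conjunctive, so the problem is always decidable. Under $\mathsf{LPST}$ and $\mathsf{MR}$, the satisfier $\{p,q\}$ of $1\{p,q\}$ has the two justifications $\{p\}$ and $\{q\}$. Allowing this single construct in both heads and bodies makes these two semantics undecidable.

## 5 Upper Bounds

If a head is closed, the choices of its rule can be rearranged into a decreasing chain without changing any multiplicity. It is then best to make the largest choices first, and stability reduces to a deterministic least fixpoint.

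**Proposition 3.** *If all of $\Gamma$ is closed, $(\Gamma,\Delta)$-programs define semilinear sets, and c-stable model existence is in $\Sigma_2^P$. If moreover all of $\Delta$ is conjunctive, it is in NP.*

For other heads, there need not be a best order. With conjunctive bodies, however, a rule fires when each of several counters has a token to spare. Negation adds thresholds, but each threshold is crossed only once. A VASS can handle both.

**Proposition 4.** *From a $(\Gamma,\Delta)$-program with all of $\Delta$ conjunctive, one can construct in exponential time a VASS that generates the set defined by the program.*

## 6 Lower Bounds

Every head that is not closed can simulate $\{p,q\}=1$. This construct decides which transition of a machine receives a token. Every body atom that is not conjunctive can simulate a maximum, which gives zero tests.

**Proposition 5.** *Suppose some member of $\Gamma$ is not closed. From a VASS, one can construct in polynomial time a $(\Gamma,\emptyset)$-program that defines the set generated by the VASS. If some member of $\Delta$ is not conjunctive, the same holds for arbitrary counter machines and $(\Gamma,\Delta)$-programs.*

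Even with atomic heads, minimum and maximum together let one multiplicity pass through all assignments of a formula as it grows.

**Proposition 6.** *The existence of a c-stable model is NP-hard for $(\emptyset,\emptyset)$-programs. It is $\Sigma_2^P$-hard for $(\emptyset,\Delta)$-programs if some member of $\Delta$ is not conjunctive.*

## 7 Choosing is not Minimizing

Over sets, a choice head can be replaced by a free choice and a constraint on the final model. This translation fails for bag programs.

**Example 3.** Consider the rules
$$c\leftarrow\mathbf 1.\qquad \{p,q\}=1\leftarrow c.\qquad c\leftarrow p,q.$$
There is a supported model with $y[c]=2$ and $y[p]=y[q]=1$. It has no run, because the first choice supplies only one of $p$ and $q$. Now use the free choice $\{p,q\}$ and require $y[p]+y[q]=y[c]$. The same multiplicities become c-stable: choose $\{p,q\}$ first and $\emptyset$ second.

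No other translation into free choices works, and minimization does not help.

**Proposition 7.** *The supported models and the m-stable models of a $(\Gamma,\Delta)$-program form effectively semilinear sets.*

**Corollary 1.** *Consider normal bag programs whose heads are atoms or of the form $\{p,q\}=1$.*

1. *Some such program defines a set that cannot be obtained, even with auxiliary atoms, from any of the following:*
   - *the c-stable models of a bag program with closed heads;*
   - *the supported or m-stable models of any bag program;*
   - *the finite two-valued stable fixpoints of a deterministic approximator on $(\mathbb N\cup\{\infty\})^d$ whose lower bound has a Presburger-definable graph on finite vectors.*
2. *It is undecidable whether two such programs define the same set. The corresponding question for m-stable models is decidable.*
3. *No primitive recursive function of the program size bounds the size of a smallest c-stable model.*

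The unfolding $\mathcal P^\omega$ does not contradict the first item, since it has separate atoms for each of infinitely many individual choices.

## 8 Related Work

Approximation fixpoint theory is due to Denecker et al. (2000). Readings are a form of the sub-satisfiability relations of Liu et al. (2010) and the ternary satisfaction relations of Vanbesien et al. (2022). Alviano et al. (2023) survey the complexity of aggregate programs over sets. The closest classification known to us is that of Alviano and Faber (2013), where convexity of body atoms separates NP from $\Sigma_2^P$ under the FLP semantics.

Bag semantics for Datalog was studied by Mumick et al. (1990) and Bertossi et al. (2019). They count derivation trees, so conjunction multiplies, and they do not treat choice heads. Naming copies in order to reduce bags to sets, as in our unfolding, is also their idea. Numeric values with foundedness occur in bound-founded programs (Aziz et al. 2013) and limit Datalog (Kaminski et al. 2022), whose semantics rest on least or minimal models. Eiter and Kiesel (2020) combine choice with algebraic constraints and prove undecidability for non-ground programs.

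Several tools in the proofs have precedents. Solving monotone equations through concave subsystems comes from strategy iteration (Gawlitza and Seidl 2007). Proposition 6 iterates the tent map, as Telgarsky (2016) does for neural networks. Polytopes closed under componentwise minimum and maximum were studied by Felsner and Knauer (2011). A similar gap between minimum and maximum appears in composable chemical reaction networks (Severson et al. 2019).

## 9 Conclusion

Over bags, the cost of the constructive stable semantics is determined by whether heads are closed and whether body atoms are conjunctive. The comparison familiar from sets is reversed: minimization stays within Presburger arithmetic, while normal choice programs have the full power of Petri nets.

The classification covers finite two-valued models. It does not cover infinite or three-valued models, the ultimate operator, or conjunction as multiplication. These cases, and real-valued multiplicities, are not settled here.

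## Appendix A: Proofs for Section 3

Since $b_r(\cdot,y)$ is monotone, induction on length shows that every partial run $p$, and every extension $p'$ of it to a partial run by one letter, satisfy
$$|p|_r\le|p'|_r\le b_r(p,y)\qquad\text{for all }r.\tag{1}$$
The bound $|p|_r\le b_r(p,y)$ also holds when $p$ has no extension.

**Proof of Proposition 1.** A well-founded sequence below a finite bag takes finitely many values, so limit steps add no new value. A c-stable $y$ therefore has a finite sequence $0=x_0\le\dots\le x_l=y$ with $x_{i+1}\in\mathcal B_{\mathcal P}(x_i,y)$. List the letters of $x_1-x_0$, then those of $x_2-x_1$, and so on. If a letter of $r$ in block $i+1$ follows the prefix $p$, then
$$|p|_r<|x_{i+1}|_r=b_r(x_i,y)\le b_r(p,y).$$
So the list is a run.

Conversely, take a run. Let $x_0=0$, and let $x_{i+1}$ consist, for each $r$, of the first $b_r(x_i,y)$ letters of $r$ in the run. There are enough letters, since $b_r(x_i,y)\le b_r(y,y)=|y|_r$. This sequence is increasing and well-founded. By (1) and induction, $x_i$ contains the prefix of length $i$. Hence the sequence reaches $y$. ∎

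**Proof of Proposition 2.** For a finite classical model $M$ of $\mathcal P^\omega$, put $u_0=\emptyset$ and
$$u_{i+1}=M\cap\bigcup\{\mathsf{dom}(\mathsf{hd}(\rho))\mid \rho\in\mathcal P^\omega,\ (u_i,M)\Vdash\rho\}.$$
This sequence is well-founded. By induction, its limit includes every member of every well-founded sequence inside $M$. So a finite set $M$ is an ordinary stable model iff it is a model and this limit is $M$.

Let $M$ be stable and $y=y_M$. The bag $y$ is finite because every body contains an atom. Every atom of $M$ comes from a rule whose body holds in $M$. Thus $M$ contains $y[a]$ atoms of the form $a_{r,l}$ for $a\ne\mathbf 1$, and $a^k\in M$ iff $k\le y[a]$. It follows that $|y|_r=b_r(y,y)$, so $y$ is supported.

For each $r_k$ whose body holds in $M$, call the least $i$ with $(u_i,M)\Vdash r_k$ its *stage*. List the choices of these rules by increasing stage. Let $p$ be the prefix before a rule $r_k$ of stage $i$. If $a^l\in u_i$, then $p[a]\ge l$, since the atoms supporting $a^l$ come from earlier stages. Hence $b_r(p,y)$ counts the layer $k$ and the layers of all copies of $r$ listed before. The list is therefore a run.

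Conversely, take a run for $y$. Give each letter $(r,s)$, with prefix $p$, a layer $k$ such that $(p^k,y^k)\Vdash r$ and no earlier letter of $r$ has layer $k$. This is possible because $|p|_r<b_r(p,y)$. Since $|y|_r=b_r(y,y)$, every $k$ for which $y^k$ satisfies the body of $r$ is used.

Let $M$ consist of the atoms $a^k$ with $k\le y[a]$, and the atoms $a_{r,k}$ such that a letter $(r,s)$ with $a\in s$ has layer $k$. Then $M$ is a model and $y_M=y$. By induction on prefixes $p$, the limit of the $u_i$ contains the atoms contributed by $p$ and all $a^l$ with $l\le p[a]$. So the limit is $M$. ∎

## Appendix B: Proofs for Section 5

An enumeration $a_1,\dots,a_n$ of $\mathcal A$ *fits* a finite bag $y$ if the numbers $\theta_i=y[a_i]$ are non-increasing. Put $\theta_{n+1}=0$ and $V_i=\{a_1,\dots,a_i\}$. A *segment* of $r$ is a pair $\sigma=(r,i)$ such that $V_i$ satisfies the body of $r$. For $z\in\mathbb R^{\mathcal A}$, let
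$$m_\sigma(z)=\min_{C}\ \max_{j\in J(C,V_i\cap\mathsf{dom}(C))}\ \min_{a\in j}z_a,\qquad \beta_\sigma(z)=\min(m_\sigma(z),\theta_i)\dot-\theta_{i+1}.$$
Here $C$ ranges over the body of $r$, omitting the choice atoms whose justification is empty. At least one remains, since the body contains a positive atom. If the body atoms are conjunctive, then $m_\sigma(z)=\min_{a\in J_\sigma}z_a$ for some non-empty $J_\sigma\subseteq V_i$.

**Lemma 1.** *For finite bags $x$ and $y$, with sums ranging over the segments $\sigma=(r,i)$ of $r$,*
$$b_r(x,y)=\sum_\sigma\beta_\sigma([x]),\qquad b_r(y,y)=\sum_\sigma(\theta_i-\theta_{i+1}).$$

*Proof.* Layers of $y$ above $\theta_1$ are empty and satisfy no body. For $\theta_{i+1}<k\le\theta_i$, we have $y^k=V_i$. Moreover, $(x^k,V_i)\Vdash r$ iff $\sigma=(r,i)$ is a segment and $k\le m_\sigma([x])$. Counting these $k$ gives the first formula. The second follows from $m_\sigma([y])\ge\theta_i$. ∎

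**Proof of Proposition 3.** For a supported model $y$, put $y_{r,a}=\sum_{s\ni a}y(r,s)$. Define $F_y:\mathbb R^{\mathcal A}\to\mathbb R^{\mathcal A}$ by $F_y(z)_{\mathbf 1}=1$ and
$$F_y(z)_a=\sum_r\min\Big(y_{r,a},\sum_{\sigma\text{ of }r}\beta_\sigma(z)\Big)\qquad(a\ne\mathbf 1).$$
This map is monotone, preserves integrality, takes values between $0$ and $[y]$, and fixes $[y]$. Its iterates from $0$ therefore reach an integer fixpoint $\ell\le[y]$. This fixpoint lies below every real $z$ with $F_y(z)\le z$. Call $y$ *founded* if $\ell=[y]$.

*Step 1: c-stable models and founded models have the same multiplicity vectors.* Let $y$ have a run. The empty prefix satisfies $[p]\le\ell$. If $p'$ extends $p$ by one letter, then (1) and Lemma 1 give $[p']\le F_y([p])$. By induction, $[y]\le\ell$.

Conversely, let $y$ be founded. For $1\le k\le|y|_r$, put $s_{r,k}=\{a\mid y_{r,a}\ge k\}$. This set is the union of all intersections of $k$ of the $|y|_r$ satisfiers chosen by $r$. As the head is closed, it is a satisfier. The bag $y'$ of all choices $(r,s_{r,k})$ is supported, and $[y']=[y]$.

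Let $x_0=0$, and let $x_{i+1}$ consist of the choices $(r,s_{r,k})$ with $k\le b_r(x_i,y')$. This sequence is well-founded and satisfies $[x_{i+1}]=F_y([x_i])$. Eventually $[x_i]=[y]$, and then $x_{i+1}=y'$. So $y'$ is c-stable.

By Lemma 1 and a case distinction over enumerations, being a founded model is Presburger-definable. This proves semilinearity.

*Step 2: if there is a founded model, there is one of polynomial bit length.* Call a polyhedron *small* if its dimension is polynomial in the size of $\mathcal P$ and it is described by integer inequalities of polynomial bit length each. Their number is not restricted. Projections of small polyhedra are small, and a small polyhedron with an integer point has one of polynomial bit length (Schrijver 1986, Sections 10.2 and 17.1).

Fix a founded $y$ and an enumeration that fits it. By Lemma 1, the supported models fitted by this enumeration are the integer points of a small polyhedron $S$. Such a point $\eta$ fails to be founded iff some real $z$ satisfies
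$$F_\eta(z)\le z\qquad\text{and}\qquad\sum_a z_a\le\sum_a\eta[a]-1.$$
These conditions have polynomial size, and are built from affine functions of $(\eta,z)$ by sums, minima and maxima. Fix, for each minimum and maximum, an argument that attains it. This splits their solution set into finitely many small polyhedra. Hence the real $\eta$ that admit such a $z$ form a finite union of small polyhedra $Q_h$.

For each $h$, the point $y$ violates an inequality $c_h\eta\le d_h$ of $Q_h$. Add all inequalities $c_h\eta\ge d_h+1$ to $S$. The resulting polyhedron is small and contains $y$, and all its integer points are founded. This proves Step 2.

For membership in $\Sigma_2^P$, guess a supported $y$ of polynomial bit length. Then check in coNP that no integer vector $z\ne[y]$ with $0\le z\le[y]$ satisfies $F_y(z)\le z$.

*Step 3: with conjunctive bodies, foundedness is in NP.* Let $O$ be a set of segments. Obtain $G_O$ from $F_y$ by replacing $\beta_\sigma(z)$ with $\min(m_\sigma(z),\theta_i)-\theta_{i+1}$ for $\sigma=(r,i)\in O$, and with $0$ for $\sigma\notin O$. Then $G_O$ is monotone and componentwise concave, and $G_O\le F_y$.

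A *leap* from $z$ to $z'$ consists of integer vectors $0\le z\le z'\le[y]$ and a map $G=G_O$ such that
$$z\le G(z),\qquad z'\le G(z'),\qquad G^n(z)_a>z_a\ \text{ whenever } z'_a>z_a.$$
This can be checked in polynomial time, since the iterates stay between $z$ and $[y]$. We claim that $y$ is founded iff polynomially many leaps lead from $0$ to $[y]$.

Suppose a leap starts at $z\le\ell$. The map $H=G^n$ is monotone and concave, with $H(z')\ge z'$ and $H(\ell)\le\ell$. Take the largest $\lambda\in[0,1]$ such that $q=(1-\lambda)z+\lambda z'\le\ell$. If $\lambda<1$, some $a$ has $z'_a>z_a$ and $q_a=\ell_a$. But then
$$\ell_a\ge H(q)_a\ge(1-\lambda)H(z)_a+\lambda H(z')_a>q_a,$$
a contradiction. So $z'\le\ell$, and a chain of leaps from $0$ to $[y]$ proves foundedness.

For the converse, let $O(z)$ be the set of segments $\sigma=(r,i)$ with $m_\sigma(z)\ge\theta_{i+1}$. Then $F_y(z)=G_{O(z)}(z)$, and $O(z)$ only grows along the iteration of $F_y$. The iteration from $0$ to $\ell$ thus splits into polynomially many pieces, each of which iterates one map $G$.

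A piece from $z$ to $z'$ has $z\le G(z)$, and hence $z'\le G(z')$. Let $A_h=\{a\mid G^h(z)_a>z_a\}$, an increasing sequence of sets. If $A_h=A_{h+1}$, then
$$G^h(z)\ge(1-\varepsilon)z+\varepsilon G^{h+1}(z)$$
for some $\varepsilon\in(0,1)$. Applying $G$ gives $G^{h+1}(z)\ge(1-\varepsilon)z+\varepsilon G^{h+2}(z)$, so $A_{h+2}=A_{h+1}$. Thus every $A_h$ is included in $A_n$, and the piece is a leap. ∎

**Proof of Proposition 4.** The VASS first branches over the enumerations of $\mathcal A$, so fix one. Besides the outputs, it has the following counters:

- $e_a$ for each atom $a$;
- $\kappa_\sigma$ for each segment $\sigma$;
- $c_{\sigma,a}$ and $\delta_{\sigma,a}$ for each segment $\sigma$ and each $a\in J_\sigma$.

Using one loop for each difference $\theta_i-\theta_{i+1}$, it guesses $\theta_1\ge\dots\ge\theta_n\ge\theta_{n+1}=0$ and sets
$$e_{a_i}=\theta_i,\qquad\kappa_{(r,i)}=\theta_i-\theta_{i+1},\qquad\delta_{(r,i),a}=\theta_{i+1}.$$
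The output counter of an output atom $a_i$ is set to $\theta_i$.

To *produce* $a$ means to decrement $e_a$ and increment every $c_{\sigma,a}$. The VASS produces $\mathbf 1$ once. Its state records a set of *active* segments, initially empty. It then repeats the following moves in any order, and may stop after any move.

- *Pay:* for an inactive $\sigma$, decrement both $c_{\sigma,a}$ and $\delta_{\sigma,a}$.
- *Activate* a segment.
- *Fire* a choice $(r,s)$ through an active segment $\sigma$ of $r$: decrement $\kappa_\sigma$ and all $c_{\sigma,a}$, then produce every atom of $s$.
- *Drop:* decrement some $c_{\sigma,a}$.

Consider an accepting computation, and let $y$ be the bag of fired choices. The counters $e_a$ end at zero, so $y[a_i]=\theta_i$. The counters $\kappa_\sigma$ end at zero, so $y$ is supported by Lemma 1. The counters $\delta_{\sigma,a}$ end at zero, so they were paid in full before $\sigma$ was activated.

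Let $p$ be the prefix before a firing through $\sigma=(r,i)$, and let $f_\tau$ count the earlier firings through $\tau$. Then
$$0<c_{\sigma,a}\le p[a]-\theta_{i+1}-f_\sigma\quad(a\in J_\sigma),\qquad 0<\kappa_\sigma=\theta_i-\theta_{i+1}-f_\sigma.$$
Hence $f_\sigma<\beta_\sigma([p])$. The same argument at earlier firings, with monotonicity, gives $f_\tau\le\beta_\tau([p])$ for every $\tau$. Summing over the segments of $r$ yields $|p|_r<b_r(p,y)$. So the fired choices form a run.

Conversely, take a run for $y$. Guess a fitting enumeration and the multiplicities of $y$. At a letter $(r,s)$ with prefix $p$, Lemma 1 gives a segment $\sigma=(r,i)$ with $f_\sigma<\beta_\sigma([p])$. If $\sigma$ is inactive, then $p[a]>\theta_{i+1}$ for all $a\in J_\sigma$, so we can pay in full and activate it. We then fire through $\sigma$.

At the end, all $e_a$ are zero, and all $\kappa_\sigma$ are zero because $y$ is supported. The segments that are still inactive can be paid, since $y[a]\ge\theta_i$ for $a\in J_\sigma$. Dropping the remaining tokens completes an accepting computation. ∎

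## Appendix C: Proofs for Section 6

A *definition* $a:=E$ stands for a group of rules with head $a$, which are all the rules for $a$. A sum uses one rule per summand, a minimum uses a conjunction, and $c\dot-c'$ uses the body $c,\neg c'$. Subexpressions get fresh atoms. Constants are built from $\mathbf 1$ by doubling and adding, and $0$ is an atom without rules.

Definitions hold with equality in a supported model $y$. Conversely, $b_r(y,y)$ depends only on multiplicities, so multiplicities that satisfy the definitions determine a bag that is supported at these rules. In a partial run $p$, definitions hold with $\le$ by (1), where subtracted atoms are read in $y$.

If $r$ has an atomic head and $|p|_r<b_r(p,y)$, then its letter can be appended to $p$, because $b_r(p,y)\le|y|_r$. We can thus *saturate* any set of such rules, that is, extend $p$ until $|p|_r=b_r(p,y)$ for all of them. Saturated definitions hold in $p$ with equality.

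**Lemma 2.** *Any integer linear equation between multiplicities can be imposed on the c-stable models of a program by adding normal rules with fresh atomic heads.*

*Proof.* Write the equation as $E=E'$ with non-negative coefficients. Add the definitions $c:=E$, $c':=E'$ and $g:=(c\dot-c')+(c'\dot-c)$, and the rule $f\leftarrow g,\mathbf 1,\neg f$. Support requires $y[f]=\min(y[g],1)\dot-y[f]$. This is solvable iff $y[g]=0$, that is, iff the equation holds.

The new atoms occur in no old rule, so deleting the new letters from a run leaves a run. Conversely, an old run whose bag satisfies the equation is extended by saturating the rules for $c$ and $c'$. ∎

**Lemma 3.** *Let $C$ be a choice atom that is not closed. Consider a rule $\{p,q\}=1\leftarrow c$, where $p,q,c$ are distinct and $p,q$ occur in no other head. It can be replaced by a rule whose head is a copy of $C$, together with a linear equation. The multiplicities of the old atoms in c-stable models are unchanged.*

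*Proof.* View the satisfiers of $C$ as the vertices of a 0/1-polytope. Suppose that every edge joins comparable sets. For satisfiers $s$ and $s'$, the satisfiers between $s\cap s'$ and $s\cup s'$ are the vertices of a face. Let $v$ be one of largest cardinality. All edges of the face at $v$ lead to subsets of $v$. A polytope lies in the cone spanned by its edges at any vertex, so every vertex of the face is a subset of $v$. Thus $v=s\cup s'$. Dually, $s\cap s'$ is a satisfier. So $C$ is closed, a contradiction.

Some edge therefore joins incomparable satisfiers $s$ and $s'$. Choose integers $w_a$ and $w_0$ such that $\sum_{a\in v}w_a\le w_0$ for all satisfiers $v$, with equality exactly for $s$ and $s'$. Take a copy of $C$ in which $p$ names an atom of $s\setminus s'$, $q$ names an atom of $s'\setminus s$, and all other atoms are fresh. Use the rule $C\leftarrow c$ and impose
$$\sum_a w_a\,y[a]=w_0\,y[c].$$
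In a supported model, the rule makes $y[c]$ choices. The equation thus holds iff each of them is $s$ or $s'$. On the old atoms, these two choices act as $\{p\}$ and $\{q\}$. ∎

Now let $C$ be a choice atom that is not conjunctive, with distinct $j_1,j_2\in J(C,v)$. Suppose the program has atoms $\mathit{top}$ and $\mathit{done}$, and the definition
$$\mathit{fill}:=\mathit{done}+\min(\mathit{fill},\mathit{top}).$$
To define $\mu:=\mathrm{MAX}(c,c')$, take a copy of $C$ on fresh atoms and add the rule $\rho=(\mu\leftarrow\mathit{top},C)$. Atoms of $\mathsf{dom}(C)\setminus v$ get no rules. For $a\in v$, add
$$a:=\mathit{fill}+\begin{cases}\mathit{top}&\text{if }a\in j_1\cap j_2,\\ c&\text{if }a\in j_1\setminus j_2,\\ c'&\text{if }a\in j_2\setminus j_1,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Let $y$ be a finite bag with $y[\mathit{done}]=1$ in which the definitions of $\mathit{fill}$ and of the atoms of $\mathsf{dom}(C)$ hold. Then $b_\rho(y,y)=y[\mathit{top}]$. If $y$ is supported and $p$ is a partial run for $y$, then:*

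1. *If $p[\mathit{done}]=0$, then $p[\mu]\le\max(p[c],p[c'])$.*
2. *If all the rules above are saturated in $p$, then $p[\mu]\ge\min(p[\mathit{top}],\max(p[c],p[c']))$. If also $p[\mathit{done}]=1$, then $p[\mu]=p[\mathit{top}]$.*

*Proof.* The definition of $\mathit{fill}$ forces $y[\mathit{fill}]=y[\mathit{top}]+1$. So $y^k\cap\mathsf{dom}(C)=v$ for all $k\le y[\mathit{top}]$. For $x\le y$, this gives
$$b_\rho(x,y)=\min\Big(x[\mathit{top}],\ \max_{j\in J(C,v)}\min_{a\in j}x[a]\Big),$$
and in particular the first claim.

For item 1, no first copy of $\mathit{fill}$ can be derived before $\mathit{done}$, so $p[\mathit{fill}]=0$. Since $J(C,v)$ is an antichain, each of its members has an atom outside $j_1\cap j_2$. The multiplicity of that atom in $p$ is at most $\max(p[c],p[c'])$.

For item 2, the justifications $j_1$ and $j_2$ give the lower bound. If $p[\mathit{done}]=1$, saturation gives $p[\mathit{fill}]=p[\mathit{top}]+1$, so every atom of $v$ exceeds $p[\mathit{top}]$. ∎

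**Proof of Proposition 5.** By Lemmas 2 and 3, we may use linear equations and heads $\{p,q\}=1$. To *split* an atom $c_0$ among $g_1,\dots,g_k$, use the rules $\{g_i,c_i\}=1\leftarrow c_{i-1}$ for $1\le i\le k$, and call $c_k$ the *rest* of $c_0$. A partial run satisfies $\sum_ip[g_i]\le p[c_0]$. A supported model satisfies $\sum_iy[g_i]+y[c_k]=y[c_0]$.

*Construction.* There is an atom $\tau$ for every transition of the machine. Let $\mathit{inc}_i$, $\mathit{dec}_i$ and $\mathit{test}_i$ abbreviate the sums of the atoms of the transitions that increment, decrement and test counter $i$. The following atoms are called *places*:
$$\begin{aligned}
q&:=\textstyle\sum_{\tau\text{ enters }q}\tau&&\text{for each state }q,\text{ with an extra summand }\mathbf 1\text{ for }q_0,\\
I_i&:=\mathit{inc}_i&&\text{for each counter }i,\\
Z_i&:=\mathrm{MAX}(\mathit{inc}_i,\mathit{dec}_i+1)+1+2\,\mathit{test}_i&&\text{for each counter }i\text{ that is ever tested.}
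\end{aligned}$$
Here $\mathit{done}$ is the atom $q_f$, and $\mathit{top}:=1+\sum_\tau\tau$. For a VASS there are no places $Z_i$, so MAX is not used.

Each transition has the following *arcs*:

- one from its source state;
- one from $I_i$, if it decrements $i$;
- one from $Z_i$, if it increments $i$ and $Z_i$ exists;
- two from $Z_i$, if it tests $i$.

Each arc has its own atom. Split each place among its arcs, and define $\tau$ as the minimum of its arcs. Impose that every arc has the multiplicity of its transition, that $y[q_f]=1$, and that the rest of $I_i$ is $0$ for every non-output counter. The output atoms are the rests of $I_1,\dots,I_m$.

For a computation that ends in $(q,u)$, define the *balance* of a place as follows. Evaluate its definition on the transition counts, reading MAX as the maximum, and subtract the number of times its arcs were used. The balance is $1$ for $q$ and $0$ for the other states. It is $u_i$ for $I_i$. For $Z_i$, it is
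$$\max(\mathit{inc}_i,\mathit{dec}_i+1)+1-\mathit{inc}_i=\begin{cases}2&\text{if }u_i=0,\\1&\text{if }u_i>0.\end{cases}$$
So a transition is enabled iff, for every place, its number of arcs from that place is at most the balance.

*From models to computations.* Take a run of a c-stable model $y$. We show by induction that its transition letters form a computation. Let $p$ be the prefix before a letter $\tau$. By (1), each arc $g$ of a transition $\tau'$ has $p[g]\ge p[\tau']$, and the inequality is strict for $\tau'=\tau$. So the number of arcs of $\tau$ from a place $\pi$ is at most $p[\pi]$ minus the earlier uses of arcs from $\pi$.

For states and for the places $I_i$, this difference is at most the balance, again by (1). In particular, $\tau$ leaves the current state. So $q_f$ has not been entered, and $p[\mathit{done}]=0$. By Lemma 4(1), the difference is then also at most the balance for $Z_i$. Hence $\tau$ is enabled.

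Since $y[q_f]=1$, the computation ends in $q_f$. The equations on arcs make the rest of $I_i$ equal to the final value of counter $i$. So the output vector of $y$ is generated by the machine.

*From computations to models.* Given an accepting computation, let each transition and its arcs have as multiplicity the number of its executions. Give each MAX the value of $\mathit{top}$, and evaluate the remaining definitions. Send the unused tokens of each place to its rest. Their number is non-negative, because $\mathit{top}$ bounds both arguments of every MAX. By Lemma 4, this gives a supported model $y$ that satisfies the equations and has the required output.

To build a run, do the following for each step $\tau$ of the computation. First saturate all rules with atomic heads, except those for transitions. By Lemma 4(2), each place now has at least as many unused tokens as its balance. Pass one token through the split to each arc of $\tau$, and append the letter of $\tau$.

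After the last step, saturate the same rules again. Now $\mathit{done}$ holds, so by Lemma 4(2) all defined atoms have their multiplicities in $y$. Passing the remaining tokens to the rests completes the run. ∎

**Proof of Proposition 6.** The definitions $e_j:=1\dot-\bar e_j$ and $\bar e_j:=1\dot-e_j$ have one c-stable model for every 0/1 assignment to the $e_j$. By Lemma 2, we can impose equations $y[e_i]+y[e_j]+y[e_k]=1$. This expresses the NP-hard problem positive one-in-three SAT.

For the second claim, take a formula $\exists X\,\forall Y_1\dots Y_m\,\varphi$. We may assume that $m\ge1$ and that $\varphi$ is in disjunctive normal form with at least two terms, all non-empty. Guess the variables $X_j$ with $e_j$ and $\bar e_j$ as above. Put $T=2^{m+1}$, $K_i=2^{m+1-i}$ and $S_i=K_1+\dots+K_i$. For $1\le i\le m$, define
$$\begin{aligned}
U_0&:=t,& W_0&:=0,\\
U_i&:=\mathrm{MAX}(U_{i-1},W_{i-1}),& W_i&:=\min(U_{i-1},W_{i-1})+K_i,\\
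L_{Y_i}&:=(2U_i+1)\dot-S_i,& L_{\neg Y_i}&:=(2W_i+1)\dot-S_i,\\
L_{X_j}&:=t+e_j,& L_{\neg X_j}&:=t+\bar e_j.
\end{aligned}$$
For each term of $\varphi$, take the minimum of the atoms $L$ of its literals. Let $g$ be the iterated MAX of these minima. Finally, define
$$t:=\min(g,T),\qquad\mathit{done}:=t\dot-(T-1),\qquad\mathit{top}:=5T,$$
and impose $y[\mathit{done}]=1$. The program has polynomial size.

*The function computed.* Fix an assignment to $X$, read MAX as the maximum, and regard $g$ as a function $\hat g$ of $t\in\{0,\dots,T\}$. All intermediate values are at most $5T$. We have $U_i+W_i=t+S_i$. The differences $D_i=U_i-W_i$ satisfy
$$D_0=t,\qquad D_i=|D_{i-1}|-K_i.$$
Hence $2U_i-S_i=t+D_i$ and $2W_i-S_i=t-D_i$. So $L_{Y_i}>t$ iff $D_i\ge0$, and $L_{\neg Y_i}>t$ iff $D_i\le0$. A literal over $X$ has $L>t$ iff it is true.

Suppose $\forall Y\varphi$ holds. For any $t$, make $Y_i$ true iff $D_i\ge0$. This assignment satisfies a term, so $\hat g(t)>t$.

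Suppose instead that an assignment falsifies $\varphi$. Let $\epsilon_i=1$ if it makes $Y_i$ true and $\epsilon_i=-1$ otherwise, and let $\epsilon_0=1$. Put $D_m=\epsilon_m$ and $D_{i-1}=\epsilon_{i-1}(D_i+K_i)$. Downward induction gives $0<|D_i|<K_i$ for $i\ge1$, and $0<D_0<T$. At $t^*=D_0$, a literal therefore has $L>t^*$ iff it is true. So $\hat g(t^*)\le t^*$.

*From models to formulas.* Let $y$ be c-stable, so that $y[t]=T$. Suppose $\forall Y\varphi$ fails for its assignment to $X$, and take $t^*$ as above. In a run, let $p$ be the prefix before the letter that raises $t$ from $t^*$ to $t^*+1$. Then $p[\mathit{done}]=0$. By (1), Lemma 4(1) and induction along the definitions, $p[g]\le\hat g(t^*)\le t^*$. So this letter is not allowed, a contradiction.

*From formulas to models.* Suppose $\forall Y\varphi$ holds for some assignment to $X$. Set the guessing atoms accordingly, and set $t=T$, $\mathit{fill}=5T+1$ and every MAX to $5T$. The other definitions are then acyclic. Evaluating them gives a supported model $y$ with $y[\mathit{done}]=1$.

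Saturate all rules, starting from the empty word, and call the result $p$. Constants and guessing atoms have the same values in $p$ and $y$. By Lemma 4(2) and induction along the definitions,
$$p[g]\ge\hat g(p[t])>p[t].$$
Since $p[t]=\min(p[g],T)$, this forces $p[t]=T$. Then $p[\mathit{done}]=1$, $p[\mathit{fill}]=5T+1$, and every MAX equals $5T$. So $p=y$, and $y$ is c-stable. ∎

## Appendix D: Proofs for Sections 4 and 7

**Proof of Theorems 1 and 2.** If all of $\Gamma$ is closed, the claims are Propositions 3 and 6.

Suppose some member of $\Gamma$ is not closed. If all of $\Delta$ is conjunctive, Propositions 4 and 5 translate between programs and VASS, and (F1) gives the complexity. Otherwise, Proposition 5 and (F2) give all recursively enumerable sets and $\Sigma_1^0$-hardness. For the matching upper bounds, c-stability of a given finite bag is decidable by Lemma 1 and Proposition 1. ∎

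**Proof of Proposition 7.** By Lemma 1 and a case distinction over enumerations, the relation $x'\in\mathcal B_{\mathcal P}(x,y)$ on finite bags is effectively Presburger-definable. Support and m-stability of a finite $y$ are first-order conditions on this relation that quantify only over bags below $y$. Now apply (F3). ∎

**Proof of Corollary 1.** By Theorem 2 and (F3), some program of the given form defines a set that is not semilinear. The first two kinds of models in item 1 give only semilinear sets, by Propositions 3 and 7. For a deterministic approximator with lower bound $\mathcal O$, a finite $y$ is stable iff $\mathcal O(y,y)=y$ and no $x<y$ has $\mathcal O(x,y)=x$. Under the stated assumption, this is a Presburger condition. Semilinear sets are closed under projection, so auxiliary atoms do not help.

Item 2 follows from Propositions 5 and 7, from (F3), and from the decidability of Presburger arithmetic.

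For item 3, such a bound would allow an exhaustive search for a model and a run in primitive recursive time. This contradicts Proposition 5 and (F1). ∎
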